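# Capacity and Exact Error Exponent of K-Approval Votes in Crowdsourcing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In K-approval crowdsourcing, workers of unknown reliability select K of the D alternatives of a task. Kim, Lee and Jung stated an exponential error bound for this model, with l responses per task and r tasks per worker. We determine the best possible bound as l grows, for fixed r and K/D. The number D may be constant or may grow as fast as $e^{Rl}$. Below an explicit capacity C, we find the exact error exponent and attain it without knowing the distribution of reliabilities. Above C, every estimator on a regular assignment mislabels almost all tasks. On random regular assignments, local iterative algorithms already fail at the threshold of majority voting. A coupled assignment closes this gap: it attains the capacity and the optimal exponent in linear time. As r grows, C tends to the negative-entropy quality of the crowd.

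**Keywords:** crowdsourcing; approval voting; error exponent; phase transition

## 1. Introduction

Many crowdsourcing platforms let a worker approve several candidate answers. The requester must then infer the correct answers without knowing which workers to trust. Kim, Lee and Jung [1] proposed a linear message-passing algorithm for this problem. Their main theorem concerns m tasks on a random (l, r)-regular graph. It states that, above a certain threshold, the average error after τ iterations satisfies

$$P_{\rm err}\le (D-1)e^{-l\tilde q/(2\sigma_\tau^2)}+\frac{3lr}{m}\big((l-1)(r-1)\big)^{2\tau-2}.\tag{1}$$

Here $\sigma_\tau^2$ is an effective variance, and $\tilde q$ is a polynomial substitute for a quality q defined through negative entropy.

The first term of (1) trades the redundancy l against $\log D$. We find the optimal form of this trade-off. If $(\log D)/l\to R$, the least achievable error is

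$$e^{-l(\mathcal E(R)+o(1))}\quad\text{for }R<C,\qquad\qquad 1-o(1)\quad\text{for }R>C,$$

with explicit $\mathcal E$ and C. There is no additive term, and m may tend to infinity arbitrarily slowly. We also show that a designed assignment attains this performance in linear time. On the random assignment, local algorithms attain vanishing error only up to a threshold that is generally smaller than C. Our lower bounds imply that (1) does not hold in the generality stated.

Section 2 reviews earlier work, Section 3 gives the model, and Section 4 describes the algorithms. Section 5 contains the theorems and their proofs, with technical lemmas proved in Appendix A. Section 6 compares the results with (1), and Section 7 concludes.

## 2. Related Work

The model descends from that of Dawid and Skene [2]. For single-choice votes, exponential error bounds on random regular graphs appear in [3] for binary tasks and in [4,5] for several classes. These bounds do not identify the optimal exponent. Liu, Peng and Ihler [6] applied belief propagation. Ok et al. [7] proved it optimal for binary tasks when the reliability distribution is known and l is large.

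The closest result on exponents is due to Gao, Lu and Zhou [8]. They obtained the exact exponent when individual reliabilities are known or can be estimated accurately, and $\log D$ is negligible. Here each worker gives a bounded number of responses, and $\log D$ may be proportional to l.

The closest result on capacity is due to Lahouti and Hassibi [9]. They treated completely unknown and completely known skills, which give analogues of our quantities $I_0$ and q. Their achievability results use coded queries about many items at once. We use only ordinary questions about single tasks, and reliabilities must be learned from the responses. Schmidt and Zdeborová [10] found regions where message passing is suboptimal in a dense binary model.

Several of our tools are borrowed. The parameter ρ in the union bound, and the tightness of that bound for random codes, go back to Gallager [11,12]. Counting connected sets of errors is the classical Peierls argument. Refining a rough initial estimate is standard in crowdsourcing [8,13]. Our second algorithm uses spatial coupling [14], in a form close to the seed, sweep and clean-up scheme for group testing in [15]. All-or-nothing transitions are known in other inference problems [16].

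## 3. Setup

### 3.1. Problem Definition

Task $i\in[m]$ has a correct answer $t_i\in[D]$. An assignment is a bipartite multigraph of tasks and workers, chosen before any response is seen. Each edge e carries a response $A_e\subset[D]$ of size K, where $1\le K<D$. We write $a_e(d)=\mathbb I(d\in A_e)$.

The random (l, r)-regular graph is drawn from the pairing model and has $n=ml/r$ workers. A repeated edge is a repeated question. Two distinct tasks are *neighbors* if they share a worker. For a labeling σ, let ${\rm Err}(\sigma)=\{i:\sigma_i\ne t_i\}$. The error of an estimator $\hat t$ is

$$P_{\rm err}=\frac1m\sum_{i=1}^m\mathbb P(\hat t_i\ne t_i).$$

We fix $r\ge2$ and $\kappa=K/D$, and let $l,m\to\infty$. Either D is fixed, in which case we set $R=0$, or $D\to\infty$ with $(\log D)/l\to R\in[0,\infty)$. Logarithms are natural. An event is *negligible* if, for every constant c, its probability is eventually below $e^{-cl}$.

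### 3.2. Worker Model

The reliabilities $p_j$ are independent samples from a fixed law π. As in [1], we assume $\bar p=\mathbb Ep>\kappa$. We also assume $\mathbb P(0<p<1)>0$.

For an edge e joining task i to worker j, call $Z_e=a_e(t_i)$ its *hit*. Given the reliabilities, the hits are independent Bernoulli($p_j$) variables. Given the hits, the responses are independent and uniform among the consistent K-sets. Thus, for $d\ne t_i$, the bit $a_e(d)$ is obtained from $Z_e$ through the kernel

$$V(1\mid z)=\frac{K-z}{D-1}.$$

For $z\in\{0,1\}^k$ with $|z|$ ones, put

$$P_k(z)=\mathbb E\big[p^{|z|}(1-p)^{k-|z|}\big],\qquad Q_k(z)=\kappa^{|z|}(1-\kappa)^{k-|z|},\qquad W_k=P_k/Q_k.$$

All these numbers are positive. We abbreviate $P_r$ to P.

Let $z_j(\sigma)$ be the vector of hits that worker j would have if σ were correct. Given t, the density of the responses relative to uniform responses is $\prod_jW_{\deg j}(z_j(t))$. On a regular graph, for a law $P'$ on $\{0,1\}^r$, we write

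$$L_{P'}(\sigma)=\prod_j\frac{P'(z_j(\sigma))}{Q_r(z_j(\sigma))}.$$

## 4. Algorithms

Neither algorithm is given π. Both estimate P from a labeling σ and a set $\mathcal W$ of workers of degree r, using the smoothed histogram

$$\hat P(z)=\frac{1+\#\{j\in\mathcal W:|z_j(\sigma)|=|z|\}}{(|\mathcal W|+r+1)\binom r{|z|}}.\tag{2}$$

A *history* of an edge e is a specified set of other edges of the same worker. The ideal weight for a history with hits $c\in\{0,1\}^k$ is

$$y(c)=\log\frac{W_{k+1}(c,1)}{W_{k+1}(c,0)}.$$

This is the belief-propagation message of [6], adapted to approval votes and evaluated at hard decisions. Define $\hat y$ in the same way from the marginals of $\hat P$. If $c_e(\sigma)$ lists the hits on the history of e according to σ, the update for task i is

$$\arg\max_{d\in[D]}\ \sum_{e\text{ at }i}a_e(d)\,\hat y(c_e(\sigma)).\tag{3}$$

Ties are broken by a fixed rule. To *refine* a task is to apply (3) with all $r-1$ other edges of each worker as the history.

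Let $\mathcal P$ be the set of exchangeable laws on $\{0,1\}^r$ under which every value of $|z|$ has probability a positive multiple of $1/l$. Then $|\mathcal P|\le l^r$.

**Algorithm 1 (regular assignment).**

1. Compute σ by one of two starts.
   - *Majority start:* give each task its most approved alternative.
   - *Likelihood start:* let $(\sigma,\tilde P)$ maximize $L_{P'}(\sigma')$ over $(\sigma',P')\in[D]^m\times\mathcal P$.
2. Compute $\hat P$ from all workers.
3. Refine every task once, using σ.

**Algorithm 2 (coupled assignment, for $m\ge l^2$).** Split the tasks into blocks of sizes $N\in[l^2,2l^2)$, and put $b=\lfloor(l-4\sqrt l)/r\rfloor$. In each block, number the tasks $1,\dots,N$ and proceed as follows.

1. For each $(x,v)\in[N]\times[b]$, give a new worker those of the tasks $x,x+v,\dots,x+(r-1)v$ that lie in $[N]$.
2. Call the first 2l and the last 2l tasks *anchors*. Give each anchor $\lfloor l^{3/2}\rfloor$ further single-task workers, and label it by their majority vote.
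3. Compute $\hat P$ from the lb workers with $x\le l$. All their tasks are anchors.
4. Label the remaining tasks in increasing order by (3), taking each worker's edges to earlier tasks as the history. Call the resulting labeling σ.
5. Refine every non-anchor task once, using σ.

A block uses at most $Nrb+4l^{5/2}\le Nl$ responses. For fixed r, Algorithm 2 and the majority version of Algorithm 1 take $O(mlD)$ operations, which is linear in the size of the input. The likelihood start uses exhaustive search.

## 5. Analysis of Algorithms

### 5.1. Quality of Workers

Let kl denote the Bernoulli relative entropy. The negative entropy with offset in [1, Eq. (3)] simplifies to ${\rm kl}(p\|\kappa)$. The quality of the crowd is therefore $q=\mathbb E\,{\rm kl}(p\|\kappa)$.

Only part of this quality is usable when a worker gives r responses. For the hits $Z_1,Z_2,\dots$ of one worker, define

$$h_k=\mathbb E[p\mid Z_1,\dots,Z_k],\qquad I_k=\mathbb E\,{\rm kl}(h_k\|\kappa),\qquad J_k={\rm KL}(P_k\|Q_k)=\sum_{s<k}I_s.$$

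The *capacity* is

$$C=J_r/r.$$

Since $(h_k)$ is a martingale, Jensen's inequality gives $0<I_0\le I_1\le\dots\le q$. Hence

$$J_k\le kC\qquad(0\le k\le r).\tag{4}$$

The difference $rq-J_r$ is the mutual information between p and $Z_1+\dots+Z_r$. It follows that

$$q-\frac{\log(r+1)}r\le C\le q.\tag{5}$$

### 5.2. Bound on the Average Error Probability

Write $h=h_{r-1}$. If $D\to\infty$, define

$$g(\rho)=-\log\mathbb E\left[\left(\kappa\Big(\frac h\kappa\Big)^{\frac1{1+\rho}}+(1-\kappa)\Big(\frac{1-h}{1-\kappa}\Big)^{\frac1{1+\rho}}\right)^{1+\rho}\right],\qquad \mathcal E(R)=\max_{0\le\rho\le1}\{g(\rho)-\rho R\}.\tag{6}$$

If D is fixed, define

$$\mathcal E(0)=-\log\mathbb E\left[1-\frac{\big(\sqrt{h(D-K)}-\sqrt{(1-h)K}\big)^2}{D-1}\right].\tag{7}$$

Each expectation is a sum of at most r terms.

**Theorem 1.** *Assign the tasks by the random (l, r)-regular graph.*

*(a) If $R<C$, then Algorithm 1 achieves, uniformly in t,*

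$$P_{\rm err}\le e^{-l(\mathcal E(R)-o(1))}.\tag{8}$$

*The majority start suffices if $R<I_0$, which includes every fixed D. The likelihood start suffices whenever $D\to\infty$.*

*(b) For uniformly random t, every estimator, even one that knows π, satisfies*

$$P_{\rm err}\ge e^{-l(\mathcal E(R)+o(1))}.\tag{9}$$

*(c) If $R>C$ and t is uniformly random, every estimator has $P_{\rm err}\to1$.*

Call an assignment *admissible* if it has at most ml edges, no repeated edges, and at most r edges per worker.

**Theorem 2.** *(a) If $R<C$ and $m\ge l^2$, then Algorithm 2 uses an admissible assignment and achieves (8), uniformly in t.*

*(b) For uniformly random t, every estimator on every admissible assignment satisfies (9). If $R>C$, it also satisfies $\liminf P_{\rm err}\ge1-C/R$.*

### 5.3. Proof of Theorem 1

We first bound the probability that a wrong labeling scores well. We then show that one refinement gives the optimal exponent from any sufficiently good start, and check both starts. The lower bounds come last. All estimates are uniform in the task i, and the upper bounds are uniform in t.

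**Lemma 1.** *Fix an assignment and a set S of tasks. For each worker j, let $f_j$ be a positive function of its hit vector $Z_j$. Obtain $Z_j'$ by passing each coordinate that belongs to a task in S independently through V. For $x\ge0$ and $\rho\in[0,1]$, the probability that some σ with ${\rm Err}(\sigma)=S$ has $\prod_jf_j(z_j(\sigma))\ge e^{-x}\prod_jf_j(Z_j)$ is at most*

$$e^xD^{\rho|S|}\prod_j\mathbb E\Big[\Big(\mathbb E\big[(f_j(Z_j')/f_j(Z_j))^{1/(1+\rho)}\,\big|\, Z_j\big]\Big)^\rho\Big].\tag{10}$$

*Proof.* Condition on all hits. For each of the at most $D^{|S|}$ labelings, the vectors $z_j(\sigma)$ are independent and distributed as $Z_j'$. Apply Markov's inequality with power $1/(1+\rho)$, a union bound, and $\min(1,u)\le u^\rho$. Then average over the hits, which are independent across workers. ∎

Let $e^{-g_{k,s}(\rho)}$ be the limit of a factor in (10) when $f_j=W_{k+s}$ and s coordinates are resampled.

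If $D\to\infty$, then $V(\cdot\mid z)\to Q_1$. Substitution gives $g_{r-1,1}=g$. Averaging $W_{k+s}$ over s coordinates under $Q_s$ gives $W_k$, so

$$g_{k,s}(0)=0,\qquad g_{k,s}'(0)=J_{k+s}-J_k.\tag{11}$$

If D is fixed, then $g_{k,1}(1)$ is the right side of (7) with $h_k$ in place of h. It is nonnegative, and it is positive for $k=0$.

We will often use the following special case. Let F be a set of at most l edges joining i to distinct workers. Give each $e\in F$ a history of $k_e$ edges, none of them at i. Lemma 1 with $S=\{i\}$ yields

$$\mathbb P\Big(\exists d\ne t_i:\sum_{e\in F}y(c_e(t))(a_e(d)-Z_e)\ge-x\Big)\le\exp\Big(x+\rho Rl-\sum_{e\in F}g_{k_e,1}(\rho)+o(l)\Big).\tag{12}$$

A weak property of the graph replaces tree-likeness. Put $\eta=\max\{l^{-1/2},(\log m)^{-1/2}\}$. Call a graph *spread* if, for all tasks $i,i'$ (possibly equal), at most ηl edges at i belong to a worker that has another edge to $i'$.

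**Lemma 2.** *The event that the random (l, r)-regular graph is not spread is negligible.*

The proof is in Appendix A.1.

**Lemma 3.** *In a spread graph, let task i have between $l-o(l)$ and l edges, all to workers of degree r. Let σ and $\hat P$ be arbitrary functions of the responses such that:*

*(A) for every $\delta>0$, the event $\|\hat P-P\|_\infty>\delta$ is negligible;*

*(B) for some $\gamma>0$ and every fixed M, the probability that σ errs on at least M neighbors of i is eventually at most $e^{-\gamma Ml}$.*

*Then the refined label of i is wrong with probability at most $e^{-l(\mathcal E(R)-o(1))}$.*

*Proof.* Choose M with $\gamma M>\mathcal E(R)$, and fix a small δ. By (A) and (B), it suffices to consider the event that $\|\hat P-P\|_\infty\le\delta$ and fewer than M neighbors are wrong. Since P is positive, the weights $\hat y$ are then bounded and within $O(\delta)$ of y.

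Let F consist of the edges at i whose worker meets i only once. Then $|F|=l-o(l)$. All but $M\eta l$ edges of F have $c_e(\sigma)=c_e(t)$. An error in (3) therefore implies the event in (12) with $x=O(\delta+M\eta)l$ and every $k_e=r-1$.

Take the maximizing ρ in (6), or $\rho=1$ if D is fixed. Then let $\delta\to0$. ∎

On a regular graph, (A) follows from this condition:

*(A′) For every $\delta>0$, the event $|{\rm Err}(\sigma)|\ge\delta m$ is negligible.*

Indeed, δm wrong labels affect at most a fraction δr of the workers. The histogram of the true hits deviates from P by more than δ with probability $e^{-\Omega(n)}$, by Hoeffding's inequality, and $n/l\to\infty$.

To prove part (a), we may thus fix a spread graph and verify (A′) and (B).

**The majority start.** Suppose $R<I_0$. There is a ρ with $g_{0,1}(\rho)>\rho R$: use (11) if $D\to\infty$, and take $\rho=1$ otherwise. Majority voting is weighted voting with empty histories, whose common weight is positive. Discarding the at most ηl repeated edges and applying (12), we find that each task is wrong with probability at most $e^{-cl}$, for some $c>0$.

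We use Finner's inequality [17] in the following form. If events $B_i$ are determined by subsets of a family of independent variables, and each variable is used by at most r events, then

$$\mathbb P\Big(\bigcap_iB_i\Big)\le\prod_i\mathbb P(B_i)^{1/r}.\tag{13}$$

Take the data of each worker as one variable. Any given u tasks are then all wrong with probability at most $e^{-clu/r}$. The union bounds $2^me^{-c\delta ml/r}$ and $(lr)^Me^{-cMl/r}$ give (A′) and (B).

**The likelihood start.** We need the following estimate, proved in Appendix A.2.

**Lemma 4.** *Let $D\to\infty$ and $\delta>0$. On any (l, r)-regular graph, outside a negligible event, $|\log L_P(t)-mlC|\le\delta ml$ and*

$$\sum_{\sigma':\,{\rm Err}(\sigma')=S}L_{P'}(\sigma')\le D^{|S|}e^{(m-|S|)lC+\delta ml}\tag{14}$$

*for all $S\subset[m]$ and all $P'\in\mathcal P\cup\{P\}$.*

Suppose $R<C$, and choose $P^\circ\in\mathcal P$ within $O(1/l)$ of P. Outside a negligible event,

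$$\log L_{\tilde P}(\sigma)\ge\log L_{P^\circ}(t)\ge mlC-2\delta ml.$$

Comparison with (14) gives $|{\rm Err}(\sigma)|\,(lC-\log D)\le3\delta ml$. Since δ is arbitrary, (A′) holds.

Consequently, the unsmoothed histogram $\bar P$ of σ is within any fixed distance of P, outside a negligible event. The law $\tilde P$ minimizes ${\rm KL}(\bar P\|\cdot)$ over $\mathcal P$, so ${\rm KL}(\bar P\|\tilde P)\le{\rm KL}(\bar P\|P^\circ)$. By Pinsker's inequality, $\tilde P$ is also within any fixed distance of P, outside a negligible event.

We now prove (B). By (4) and (11), $g'_{r-s,s}(0)\ge sC>sR$. Hence there are $\rho\in(0,1]$ and $\gamma>0$ with

$$g_{r-s,s}(\rho)>s(\rho R+4\gamma)\qquad(1\le s\le r).$$

Take $P'\in\mathcal P$ in a small fixed neighborhood of P, and set $f_j=P'/Q_r$. By continuity, for large l, a factor in (10) with s resampled coordinates is at most $e^{-s(\rho R+3\gamma)}$. A set U of tasks has $l|U|$ edges, so for large l,

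$$\mathbb P\big(\exists\sigma':{\rm Err}(\sigma')=U,\ L_{P'}(\sigma')\ge L_{P'}(t)\big)\le e^{-2\gamma l|U|}.\tag{15}$$

Split ${\rm Err}(\sigma)$ into connected components under the neighbor relation. Let U be the union of the components containing a neighbor of i, and let $U'={\rm Err}(\sigma)\setminus U$. Write $\sigma^U$ for the labeling equal to σ on U and to t elsewhere. No worker meets both U and $U'$, so

$$L_{\tilde P}(\sigma)L_{\tilde P}(t)=L_{\tilde P}(\sigma^U)L_{\tilde P}(\sigma^{U'}).$$

Maximality gives $L_{\tilde P}(\sigma)\ge L_{\tilde P}(\sigma^{U'})$. Therefore $L_{\tilde P}(\sigma^U)\ge L_{\tilde P}(t)$.

The set $U\cup\{i\}$ is connected. Encoding it by a walk around a spanning tree shows that there are at most $2(lr)^{2u}$ possible sets U of size u. By (15) and a union bound over $\mathcal P$, the probability of at least M wrong neighbors is at most a negligible term plus

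$$l^r\sum_{u\ge M}2(lr)^{2u}e^{-2\gamma lu}.$$

This proves (B), and with it part (a).

**The lower bound.** Part (b) follows from Lemma 2 and the next lemma, proved in Appendix A.3.

**Lemma 5.** *Let t be uniform, and let every worker have at most r edges. Suppose task i has at most l edges, and only o(l) workers meet it more than once. Then every estimator errs on i with probability at least $e^{-l(\mathcal E(R)+o(1))}$.*

**Failure above capacity.** Let $R>C$. The marginal density of the responses is $\Lambda=D^{-m}\sum_{\sigma'}L_P(\sigma')$. Hence $\mathbb P(\Lambda\le e^{-\delta ml})\le e^{-\delta ml}$.

Fix $\varepsilon>0$. By (14), with probability tending to one, the posterior mass of the labelings that agree with t on at least εm tasks is at most

$$2^m\exp\big(-\varepsilon m(\log D-lC)+2\delta ml\big).$$

This tends to zero if $2\delta<\varepsilon(R-C)$. So the expected fraction of tasks on which a posterior sample agrees with t tends to zero.

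If $\nu_i$ is the posterior of $t_i$, that expected fraction equals $m^{-1}\sum_i\mathbb E\sum_d\nu_i(d)^2$. By Cauchy–Schwarz, $m^{-1}\sum_i\mathbb E\max_d\nu_i(d)\to0$. This is the best possible success probability, which proves (c). ∎

### 5.4. Proof of Theorem 2

**(a)** Fix a block. A non-anchor task has rb workers, all of degree r. For each $k=0,\dots,r-1$, exactly b of them have k earlier tasks. Two tasks share at most $r^2$ workers, because their positions in a progression determine $(x,v)$. The graph is therefore spread. It is admissible by the count in Section 4.

By Hoeffding's inequality, an anchor is wrong with probability at most $D\exp(-\lfloor l^{3/2}\rfloor(\bar p-\kappa)^2/2)$. Thus all anchors of the block are correct outside a negligible event. Since $lb/l\to\infty$, another application of Hoeffding's inequality gives (A).

For a non-anchor task i, let $B_i$ be the event in (12) with the histories of Step 4 and $x=\varepsilon l$. If $D\to\infty$, then

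$$\frac1r\sum_{k<r}g'_{k,1}(0)=C>R.$$

Thus $r^{-1}\sum_kg_{k,1}(\rho)>\rho R$ for some ρ. For fixed D, the same holds with $\rho=1$. It follows that $\mathbb P(B_i)\le e^{-cl}$ for some $\varepsilon,c>0$.

Each $B_i$ is defined using the true hits, so it depends only on the workers of i. By (13), the probability that at least M of these events occur in the block is at most $(2l^2)^Me^{-cMl/r}$.

Suppose that fewer than M occur, that all anchors are correct, and that $\|\hat P-P\|_\infty\le\delta$. We claim that Step 4 errs at i only if $B_i$ occurs. By induction on i, fewer than M earlier tasks are wrong, so at most $Mr^2$ histories at i are misread. Every score difference is then within $O(\delta l+Mr^2)$ of its ideal value. This is less than εl for small δ and large l, which proves the claim.

Hence (B) holds, and Lemma 3 gives (8).

**(b)** At least $m/(l+1)$ tasks have at most l edges. Lemma 5 applied to these tasks gives (9).

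Let A denote all the responses. Independence of the labels, comparison with uniform responses, and (4) give

$$\sum_iI(t_i;A)\le I(t;A)\le\sum_jJ_{\deg j}\le mlC.$$

Fano's inequality yields $1-P_{\rm err}\le(lC+\log2)/\log D$. ∎

**Corollary 1.** *Let $D\to\infty$ and $m\ge l^2$, and allow any workloads, with at most ml responses in total. If $R<q$, vanishing error is achievable in linear time. If $R>q$ and t is uniform, every assignment and estimator has $\liminf P_{\rm err}\ge1-q/R$.*

*Proof.* If $R<q$, use (5) to choose r with $C>R$, and apply Theorem 2(a). For the converse, repeat the Fano argument with $J_k\le kq$. ∎

Thus $(\log D)/q$ is the sharp threshold for the number of responses per task.

### 5.5. Phase Transition

Call an estimator *τ-local* if its label for i uses only the responses within distance $2\tau-1$ of i. It may also use the graph, π, and independent randomness. This class contains τ iterations of belief propagation and τ iterations of the algorithm of [1].

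Let $s_1$ be the success probability of majority voting with l distinct workers and a uniform label. Put $\beta=\max\{\kappa/(1-\kappa),(1-\kappa)/\kappa\}$.

**Theorem 3.** *Let t be uniform, and suppose $\beta lr\sqrt{s_1}\le\log2$. On the random (l, r)-regular graph, for every τ and m, every τ-local estimator satisfies*

$$P_{\rm err}\ge1-2\sqrt{s_1}-\frac{3lr}m\big((l-1)(r-1)\big)^{2\tau-2}.\tag{16}$$

*If $R>I_0$, then $s_1=e^{-\Omega(l)}$, so the hypothesis holds for large l.*

*Proof.* The last term of (16) bounds the probability that the ball of radius $2\tau-1$ around a uniformly chosen task is not a tree ([3]; see also [1, Lemma 1]). Let $s_\tau$ be the optimal success probability when the ball is a tree. This agrees with the definition of $s_1$, since majority voting is Bayes optimal at radius one. We show by induction that $s_\tau\le2\sqrt{s_1}$.

In the tree of radius $2\tau+1$, condition on the root label, the root's responses, and all hits of the root's workers. Each task at distance two contributes a pair $(A,Y)$. Here A is the response of its parent worker, and Y consists of all responses below the task. These pairs are conditionally independent.

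Let ν be the posterior of that task's label given Y. Then

$$\mathbb E\sum_d\nu(d)^2\le\mathbb E\max_d\nu(d)\le s_\tau.$$

Use the reference law in which Y has its usual marginal and A is an independent uniform K-set. The density of $(A,Y)$ is $\nu(A)/\kappa$ if the corresponding hit is 1, and $(1-\nu(A))/(1-\kappa)$ if it is 0. The membership indicators of a uniform K-set are negatively correlated, so under the reference law

$${\rm Var}(\nu(A)\mid Y)\le\kappa(1-\kappa)\sum_d\nu(d)^2.$$

Each density therefore has second moment at most $1+\beta s_\tau$.

Under the reference law, the pairs are independent of the root's label and responses. The success probability is then at most $s_1$. Cauchy–Schwarz and the induction hypothesis give

$$s_{\tau+1}^2\le s_1(1+\beta s_\tau)^{lr}\le s_1e^{2\beta lr\sqrt{s_1}}\le4s_1.$$

Finally, a change of measure to uniform responses gives

$$s_1\le\mathbb P\Big(\sum_{e=1}^l\log W_1(Z_e)>l(I_0+\delta)\Big)+\frac{e^{l(I_0+\delta)}}D.$$

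Both terms are exponentially small if $0<\delta<R-I_0$. ∎

If π is not a point mass, strict convexity gives $I_0<I_1$, and hence $I_0<C<I_{r-1}$. For $D\to\infty$, the random regular graph then has three phases.

| Range | Optimal error | Algorithms |
|---|---|---|
| $R<I_0$ | $e^{-l(\mathcal E(R)+o(1))}$ | Attained in linear time |
| $I_0<R<C$ | $e^{-l(\mathcal E(R)+o(1))}$ | Local estimators have error tending to 1 whenever the last term of (16) vanishes |
| $R>C$ | $1-o(1)$ | All estimators fail |

Since $g'(0)=I_{r-1}>C$, we have $\mathcal E(C)>0$. The optimal exponent therefore jumps from a positive value to zero at capacity.

## 6. Comparisons

The comparisons in this section are analytic. Let $D\to\infty$, fix $\tau\ge2$, and put $\theta=p-\kappa$. By [1, Eqs. (4) and (5)], the hypotheses of (1) hold for large l, and its first term is $e^{-l(\xi-R+o(1))}$, where

$$\xi=\frac{(r-1)x^2}{(r-1)x+1/4},\qquad x=\frac45\,\mathbb E[\theta^2+\theta^4].$$

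### 6.1. Improvement of the Exponent

Take $\kappa=1/2$ and $w=\mathbb E\theta^2$, so that $x\le w$. For $G=\sum_{s\le k}(Z_s-\frac12)$, we have $\mathbb E[(h_k-\frac12)G]=kw$ and $\mathbb EG^2\le k^2w+k/4$. Cauchy–Schwarz gives

$$\mathbb E\big(h_k-\tfrac12\big)^2\ge\psi(k):=\frac{kw^2}{kw+1/4},\qquad\text{and}\qquad\psi(r-1)\ge\xi.$$

By Pinsker's inequality and the concavity of ψ,

$$C\ge\frac2r\sum_{k<r}\psi(k)\ge\psi(r-1)\ge\xi.$$

Also,

$$g(1)=-\log\mathbb E\big[\tfrac12+\sqrt{h(1-h)}\big]>\mathbb E\big(h-\tfrac12\big)^2\ge\xi.$$

So for every crowd with $\kappa=1/2$, Theorem 1 covers the whole range $R<\xi$ in which (1) decays exponentially. Its exponent is strictly larger: $\mathcal E(R)>\xi-R$.

### 6.2. Cases in Which the Earlier Bound Fails

First take $(D,K)=(2,1)$ and $p\equiv3/4$. The exponent asserted in (1) tends to $1/4$ as l and then r grow. By (7) and (9), no estimator has an exponent above $\frac12\log\frac43<0.144$.

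The discrepancy is not only in the constant. Let $\kappa=1/2$ and $D\to\infty$. Let $p=1$ with probability $\alpha<1/8$, and $p=1/2$ otherwise. If $r-1\ge1/\alpha$, then $\xi\ge\alpha/8$, whereas $I_0\le\alpha^2$.

Choose $\alpha^2<R<\alpha/8$ and $\tau=2$, and let m grow quickly. The right side of (1) tends to zero, but Theorem 3 shows that the algorithm's error tends to one. Since $\xi/I_0\to\infty$ as $\alpha\to0$, no absolute constant in the exponent repairs (1).

For the same crowd, $C\to\alpha\log2$ as r grows. For large r, Algorithm 2 thus needs only an $O(\alpha)$ fraction of the responses required by local algorithms on large random regular graphs.

## 7. Conclusions

We have determined the capacity and the exact error exponent of K-approval crowdsourcing with bounded workloads. Both can be attained without knowing the crowd, and in linear time if the requester designs the assignment.

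The exponent results are asymptotic in l, with r and K/D fixed, and they leave the critical case $R=C$ open. Theorem 3 concerns local estimators only. Whether a polynomial-time estimator succeeds on random regular graphs throughout $I_0<R<C$ remains open.

## Appendix A

### A.1. Proof of Lemma 2

Put $u=\lceil\eta l/r\rceil$. If $(i,i')$ violates the definition of a spread graph, there are u disjoint pairs of half-edges, each with one member at i and one at $i'$, such that the two members of each pair go to the same worker.

There are at most $2^ll^u$ choices of these pairs. Expose them one at a time. Given the earlier pairs, each goes to a common worker with probability at most $r/((m-2)l)$. The graph therefore fails to be spread with probability at most

$$m^2\,2^l\Big(\frac r{m-2}\Big)^u.$$

This is negligible, because $u\to\infty$ and $(u\log m)/l\to\infty$. ∎

### A.2. Proof of Lemma 4

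Fix S. Let $Z_j^-$ list the $k_j$ hits of worker j on tasks outside S, and put $X_S=\prod_jW_{k_j}(Z_j^-)$. Then $\log X_S$ is a sum of n independent, uniformly bounded terms. By (4), its mean is

$$\sum_jJ_{k_j}\le(m-|S|)lC,$$

with equality for $S=\emptyset$. By Hoeffding's inequality, it deviates from its mean by more than $\delta ml/2$ with probability $e^{-\Omega(ml)}$. Since $X_\emptyset=L_P(t)$, the first assertion follows.

We have $V(z'\mid z)\le\frac D{D-1}Q_1(z')$. For ${\rm Err}(\sigma')=S$, this gives

$$\mathbb E\Big[\frac{L_{P'}(\sigma')}{X_S}\,\Big|\,\text{hits}\Big]\le\Big(\frac D{D-1}\Big)^{ml}\prod_j\frac{P'_{k_j}(Z_j^-)}{P_{k_j}(Z_j^-)},$$

where $P_k'$ is the marginal of $P'$ on k coordinates. The product has expectation one, and the prefactor is $e^{o(ml)}$.

By Markov's inequality, the left side of (14) exceeds $D^{|S|}X_Se^{\delta ml/2}$ with probability $e^{-\Omega(ml)}$. There are at most $2^m(l^r+1)=e^{o(ml)}$ pairs $(S,P')$. A union bound completes the proof, since $m\to\infty$. ∎

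### A.3. Proof of Lemma 5

**Reduction to one task.** Each worker contributes a factor to the joint density that is bounded above and below by positive constants. Delete the factors of the o(l) workers that meet i more than once. This turns their responses into independent noise and changes every probability by a factor $e^{o(l)}$.

Reveal all labels except $t_i$. Add workers, and responses on tasks with revealed labels, until i has l informative workers, each with $r-1$ other edges. These steps cannot increase the Bayes error.

Let $c_e$ be the hits on the other edges of the worker of e. The l pairs $(c_e,Z_e)$ are independent with law P. The posterior of label d is proportional to $\exp\sum_ey(c_e)a_e(d)$. For $d\ne t_i$, define

$$F_d=\Big\{\sum_ey(c_e)(a_e(d)-Z_e)\ge0\Big\}.$$

The Bayes error is at least $\frac12\mathbb P(\bigcup_dF_d)$. Indeed, if the posterior has a unique maximum, the union is exactly the error event. If it does not, the conditional error is at least $1/2$.

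**Negative correlation.** Condition on t and all pairs $(c_e,Z_e)$. Let φ be the common conditional probability of the events $F_d$. For distinct $d,d'\ne t_i$, the pairs $(a_e(d),a_e(d'))$ are independent over e, and each has nonpositive covariance.

Replace these pairs, one at a time, by independent bits with the same marginals. A replacement changes $\mathbb P(F_d\cap F_{d'})$ by minus the covariance, times the expected product of the increments of the two indicators in coordinate e. Each increment is zero or has the sign of $y(c_e)$, so the change is nonnegative. Hence $\mathbb P(F_d\cap F_{d'})\le\varphi^2$.

The second moment inequality, followed by averaging, gives

$$\mathbb P\Big(\bigcup_dF_d\Big)\ge\mathbb E\frac{(D-1)\varphi}{1+(D-1)\varphi}\ge\frac12\,\mathbb E\min\{1,(D-1)\varphi\}.\tag{A1}$$

**Fixed D.** The last expectation is at least $\mathbb E\varphi$. Put

$$p^+=\frac{h(D-K)}{D-1},\qquad p^-=\frac{(1-h)K}{D-1},$$

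so that $e^{y}=p^+/p^-$. A summand in $F_d$ has moment generating function

$$\Psi(\lambda)=\mathbb E\big[1-p^+-p^-+(p^+)^{1-\lambda}(p^-)^\lambda+(p^+)^\lambda(p^-)^{1-\lambda}\big].$$

Cramér's theorem [18] gives $\mathbb E\varphi=e^{o(l)}(\inf_{\lambda\ge0}\Psi(\lambda))^l$. The function Ψ is convex and symmetric about $1/2$. Its minimum is therefore $\Psi(1/2)=e^{-\mathcal E(0)}$.

**Growing D.** Let ρ attain the maximum in (6). For $c\in\{0,1\}^{r-1}$, define

$$u_c(z)=\frac{P(z\mid c)}{Q_1(z)},\qquad\Gamma(c)=\sum_zQ_1(z)u_c(z)^{1/(1+\rho)},$$

$$T(c,z)=e^{g(\rho)}P_{r-1}(c)\,\Gamma(c)^\rho\,Q_1(z)\,u_c(z)^{1/(1+\rho)}.$$

By (6), T is a probability law. Put $\Delta=\mathbb E_T\log(T(z\mid c)/Q_1(z))$. Taking logarithms in the definition of T, and differentiating (6), gives

$${\rm KL}(T\|P)=g(\rho)-\rho\Delta,\qquad g'(\rho)=\Delta.$$

By optimality of ρ, we have $\rho=1$ if $\Delta>R$, and $\rho=0$ if $\Delta<R$. In all cases, $(\Delta-R)^+=\rho(\Delta-R)$.

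Choose an empirical distribution with denominator l within $O(1/l)$ of T. By Stirling's formula, the pairs $(c_e,Z_e)$ have this empirical distribution with probability $e^{-l\,{\rm KL}(T\|P)-o(l)}$.

Given any such realization, the pairs $(c_e,a_e(d))$ have the same empirical distribution with probability $e^{-l\Delta-o(l)}$, because $V/Q_1\to1$. In that case d and $t_i$ have equal scores, so $\varphi\ge e^{-l\Delta-o(l)}$.

The right side of (A1) is therefore at least

$$\exp\Big(-l\big[g(\rho)-\rho\Delta+(\Delta-R)^+\big]-o(l)\Big)=e^{-l(\mathcal E(R)+o(1))}.\qquad∎$$
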